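\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{How Much Can a Self-Concordant Mirror Map Help?\\ Conditioning Thresholds for Bregman Proximal Langevin Monte Carlo}
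\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bregman proximal Langevin Monte Carlo replaces a nonsmooth convex potential by a surrogate that is $\alpha$-strongly convex and $\beta$-smooth relative to a mirror map. We study how small $\beta/\alpha$ can be when the surrogate and a mirror map with squared self-concordance constant $M$ are chosen jointly, subject to a total variation error $\eps$ below a universal constant. For the uniform distribution on a box in $\R^d$, the optimum is of order $d^{5/2}/\eps^3$ as long as $M/\alpha\le c\sqrt d/\eps$, and it equals $1$ once $M/\alpha\ge C\sqrt d/\eps$. Below this threshold, with step size at most $1/(2\beta)$, the algorithms need $\Omega(d^2/\eps^2)$ iterations to mix from an average starting point of the box. A quadratic mirror map attains $\beta/\alpha=O(d^{5/2}/\eps^3)$ for every log-concave density. The hypotheses of Lau and Liu force $M/\alpha<24$, so under them nonquadratic choices improve the worst-case condition number by at most a constant factor. Finally, over all log-concave densities, the ratio $M/\alpha$ needed to reach condition number $1$ is $d/\eps$ in the worst case, up to logarithmic factors.
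\end{abstract}

\section{Introduction}
Two devices are commonly used to take Langevin Monte Carlo (LMC) beyond smooth and well-conditioned targets. The first replaces the potential by a smooth surrogate, as in the Moreau--Yosida unadjusted Langevin algorithm \citep[MYULA;][]{dmp}. The second changes the geometry by a mirror map \citep{zhang,li}. They appear to complement each other: an accurate surrogate has very large curvature near the singularities of the target, and a mirror map might absorb that curvature. \citet{lau} combine the two and leave the user a Legendre function to choose for each.

In this paper, we ask what the best joint choice can achieve. For the anisotropic uniform distribution, one of their test cases, the answer is a threshold. Until the mirror map is allowed to be far more nonlinear than their convergence theorem permits, it improves on a linear preconditioner by only a constant factor. Past the threshold it removes the ill-conditioning entirely.

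\subsection{Bregman Proximal Langevin Monte Carlo Algorithms}
Let $\pi\propto\e^{-U}$ be a log-concave density on $\R^d$ with $U=f+g$, where $f$ is differentiable. \citet{lau} sample from $\nu\propto\e^{-V}$, where $V$ is the sum of $f$ and a Bregman--Moreau envelope of $g$. Given a mirror map $\varphi$ and a step size $\gamma>0$, their Bregman--Moreau unadjusted mirror-Langevin algorithm (BMUMLA) is
\begin{equation}\label{eq:bmumla}
x_{k+1}=\nabla\varphi^*\Big(\nabla\varphi(x_k)-\gamma\nabla V(x_k)+\sqrt{2\gamma}\,[\nabla^2\varphi(x_k)]^{1/2}\xi_k\Big),
\end{equation}
with independent standard Gaussian vectors $\xi_k$. Their mirrorless variant (BMMMLA), which follows \citet{ahn}, is
\begin{equation}\label{eq:bmmmla}
x_{k+1}=\nabla\varphi^*(Y_\gamma),\qquad Y_0=\nabla\varphi(x_k)-\gamma\nabla V(x_k),\qquad \mathrm dY_t=\sqrt2\,[\nabla^2\varphi^*(Y_t)]^{-1/2}\dd W_t .
\end{equation}
Their Theorem 4.2 assumes that, on $\X=\operatorname{int}\operatorname{dom}\varphi$,
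\begin{gather}
V-\alpha\varphi\quad\text{and}\quad\beta\varphi-V\quad\text{are convex},\label{eq:rel}\\
\big\|[\nabla^2\varphi(x)]^{1/2}-[\nabla^2\varphi(x')]^{1/2}\big\|_{\mathrm F}\le\sqrt{M_\varphi}\,\|\nabla\varphi(x)-\nabla\varphi(x')\|,\qquad M_\varphi<\alpha/2.\label{eq:msc}
\end{gather}
The first inequality in \eqref{eq:msc} is called modified self-concordance. The resulting mixing time bound (their Corollary 4.3) contains the factor $(\beta/\alpha)^2$, and is linear in $d$ if the constants are treated as fixed. These constants are, however, tied to the accuracy of the surrogate, which their Proposition 3.6 measures in total variation.

\subsection{Contributions}
We optimize over all surrogates with $\|\nu-\pi\|_{\TV}\le\eps$, whether or not they are envelopes, and all self-concordant mirror maps for which \eqref{eq:rel} holds with some $\alpha>0$. Neither function has to be separable. Let $M$ be the squared self-concordance constant and let $\eps$ be below a universal constant. We prove the following.
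\begin{enumerate}
\item[(i)] For the uniform distribution on a box, the least $\beta/\alpha$ is of order $d^{5/2}/\eps^3$ throughout the range $M/\alpha\le c\sqrt d/\eps$. It is $1$ when $M/\alpha$ may reach $C\sqrt d/\eps$ (Theorem~\ref{thm:box}).
\item[(ii)] Condition \eqref{eq:msc} implies ordinary self-concordance with $M/\alpha<24$ (Proposition~\ref{prop:msc}). In this regime the box is a worst case: the surrogate of linearly preconditioned MYULA, with a small ridge term, has $\beta/\alpha\le Cd^{5/2}/\eps^3$ for every log-concave density (Theorem~\ref{thm:upper}).
\item[(iii)] Every log-concave density admits $\beta/\alpha=1$ with $M/\alpha\le C(d/\eps)\log(d/\eps)$. For some convex body this requires $M/\alpha\ge cd/(\eps\log^2d)$ (Theorems~\ref{thm:upper} and~\ref{thm:body}).
\item[(iv)] The obstruction affects the algorithms themselves. On a box, with $M/\alpha\le c\sqrt d/\eps$, supercoercive $\varphi$ and $\gamma\le1/(2\beta)$, neither \eqref{eq:bmumla} nor \eqref{eq:bmmmla} mixes from an average starting point within $cd^2/\eps^2$ iterations (Theorem~\ref{thm:iter}).
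\end{enumerate}
These are limits of a family of methods. They are not oracle lower bounds, and a box is of course easy to sample by other means.

\subsection{Related Work}
\subsubsection{Mirror Descent-Type Sampling Algorithms}
Modified self-concordance is due to \citet{zhang}. \citet{li}, on whose theorem \citet{lau} build, also require $M_\varphi$ to be smaller than the strong convexity constant. They note that the modified and ordinary notions agree in dimension one, and that the ordinary constant does not control the modified one in general. They also observe that their hypotheses exclude a uniform target with a barrier as mirror map. We quantify what remains possible when the target may first be perturbed. \citet{ahn}, \citet{sww} and \citet{ccrz} work with ordinary self-concordance and other assumptions on the potential, without requiring $M=O(\alpha)$. The limits of linear preconditioning for a fixed smooth target are studied by \citet{hird}.

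\subsubsection{Nonsmooth Sampling}
\citet{brosse} compute the error of the Moreau envelope on a cube exactly, which shows that this particular surrogate needs smoothness of order $d^2/\eps^2$. The closest lower bound that we know of is in a recent preprint \citep[Section 5.1]{terminal}. For a Gaussian restricted to an orthant, it shows that Euclidean-smooth dominating surrogates with bounded mass ratio need smoothness $\Omega(d^2)$ relative to the Gaussian precision. Our bounds allow nonlinear mirror maps, assume no domination, and for a box are sharp in both $d$ and $\eps$. For recent upper bounds on MYULA with strongly convex $f$ and Lipschitz $g$, see \citet{xin}.

\subsubsection{Self-Concordance and Convex Geometry}
\citet{nn} show that the optimal barrier parameter of a convex body is $O(d)$ and that the cube is extremal. The quantity in (iii) is different, since the body may be perturbed, and by (i) the cube is far from extremal for it. Our upper bound in (iii) is a tempered form of the entropic barrier of \citet{be}. Our hard body is cut out by random half-spaces, an idea that we take from \citet{nazarov}. The sharp power of $d$ in (ii) uses the thin-shell theorem of \citet{kl}.

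\subsection{Notation}
The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. \emph{Throughout, $0<\eps\le\eps_0$, where $\eps_0$ is a sufficiently small universal constant.} We write $\Gamma_0(\R^d)$ for the proper lower semicontinuous convex functions, $\varphi^*$ for the Fenchel conjugate, $|A|$ for volume, and $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$. The norm $\|\cdot\|$ is the Euclidean norm on vectors and the operator norm on matrices. A box is a product of $d$ compact intervals of positive length.

\section{Preliminaries}
Let $\varphi\in\Gamma_0(\R^d)$ and $\X=\operatorname{int}\operatorname{dom}\varphi\ne\varnothing$.

\begin{definition}[Legendre functions and Bregman--Moreau envelopes]
The function $\varphi$ is \emph{Legendre} if it is differentiable and strictly convex on $\X$ and $\|\nabla\varphi\|\to\infty$ at each boundary point of $\X$. It is \emph{supercoercive} if $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Its \emph{Bregman divergence} is $D_\varphi(z,x)=\varphi(z)-\varphi(x)-\ip{\nabla\varphi(x)}{z-x}$. For a Legendre function $\psi$ and $\lambda>0$, the left and right \emph{Bregman--Moreau envelopes} of $g$ at $x$ are $\inf_y\{g(y)+D_\psi(y,x)/\lambda\}$ and $\inf_y\{g(y)+D_\psi(x,y)/\lambda\}$. For $\psi=\|\cdot\|^2/2$, both are the \emph{Moreau envelope}.
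\end{definition}

\begin{definition}[Self-concordant mirror maps]
A \emph{mirror map} is a Legendre function $\varphi$ of class $C^3$ on $\X$ whose Hessian $H=\nabla^2\varphi$ is positive definite. Put $\|h\|_x^2=\ip{h}{H(x)h}$. The mirror map is \emph{$M$-self-concordant} if
\[(\forall x\in\X)(\forall h\in\R^d)\quad|\nabla^3\varphi(x)[h,h,h]|\le2\sqrt M\,\|h\|_x^3 .\]
\end{definition}
Thus $M$ is the square of the usual constant and scales like $M_\varphi$. The case $M=0$ corresponds to quadratic mirror maps, that is, to linear preconditioning. We shall use the following known results.

\begin{fact}\label{fact}
Let $X$ have density $\e^{-U}$ with $U\in\Gamma_0(\R^d)$, mean zero and identity covariance.
\begin{enumerate}
\item[(a)] We have $\min U\le Cd$, and $U(x)\le\min U+Cd$ for $\|x\|\le1/9$. If $d=1$, then $\e^{-U}\le1$ \citep[Theorem 5.14 and Lemma 5.5]{lv}.
\item[(b)] We have $\Var\|X\|^2\le Cd$ \citep[Theorem 1.1]{kl}.
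\item[(c)] If $d=1$, then $|\E X^3|\le2$ \citep[Lemma 2]{be}.
\end{enumerate}
\end{fact}

\section{Optimal Surrogates and Mirror Maps}
\subsection{Assumptions and Related Properties}
\begin{assumption}\label{ass}
The mirror map $\varphi$ is $M$-self-concordant. The function $V$ is finite on $\X$, equals $+\infty$ elsewhere, and satisfies \eqref{eq:rel} with $0<\alpha\le\beta$. The function $\e^{-V}$ is integrable, and $\nu\propto\e^{-V}$ satisfies $\|\nu-\pi\|_{\TV}\le\eps$.
\end{assumption}

\begin{definition}[Optimal condition number]
For $m\ge0$, let $\kappa_\pi(\eps,m)$ be the infimum of $\beta/\alpha$ over all $(V,\varphi,\alpha,\beta,M)$ that satisfy Assumption~\ref{ass} with $M/\alpha\le m$.
\end{definition}
This quantity is invariant under invertible affine maps of $\pi$. Replacing $\varphi$ by $\alpha\varphi$ turns $(\alpha,\beta,M)$ into $(1,\beta/\alpha,M/\alpha)$, so $M/\alpha$ is a scale-free measure of the nonlinearity of the mirror map. The next proposition locates condition \eqref{eq:msc} on this scale.

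\begin{proposition}\label{prop:msc}
A mirror map satisfying the first inequality in \eqref{eq:msc} is $48M_\varphi$-self-concordant. In particular, under \eqref{eq:msc} one can take $M/\alpha<24$.
\end{proposition}
The proofs of all results are in Appendix~\ref{app}.

\subsection{Two Constructions for General Targets}
\begin{theorem}\label{thm:upper}
Let $\pi\propto\e^{-U}$ be any log-concave probability density on $\R^d$, with $U\in\Gamma_0(\R^d)$.
\begin{enumerate}
\item[(a)] We have $\kappa_\pi(\eps,0)\le Cd^{5/2}/\eps^3$. In coordinates where $\pi$ has mean zero and identity covariance, one can take $\varphi=\|\cdot\|^2/2$ and let $V$ be the Moreau envelope of $U+a\|\cdot\|^2/2$, with $a\asymp\eps/\sqrt d$ and $\lambda\asymp\eps^2/d^2$.
\item[(b)] If $m\ge C(d/\eps)\log(d/\eps)$, then $\kappa_\pi(\eps,m)=1$.
\end{enumerate}
\end{theorem}
The theorem makes no claim about the cost of evaluating these surrogates.

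\subsection{The Threshold for a Box}
\begin{theorem}\label{thm:box}
Let $\pi$ be uniform on a box in $\R^d$, $d\ge1$. Then
\[\kappa_\pi(\eps,m)\asymp\frac{d^{5/2}}{\eps^3}\quad\text{if }\ 0\le m\le\frac{c\sqrt d}{\eps},\qquad\qquad\kappa_\pi(\eps,m)=1\quad\text{if }\ m\ge\frac{C\sqrt d}{\eps}.\]
\end{theorem}
The lower bound comes from two conflicting demands on the mirror map. On $[-1,1]^d$ the target is flat, which forces a typical diagonal entry of $\alpha H$ to be $O(\eps/\sqrt d)$. Near most points of the boundary the surrogate must imitate a jump, which forces the corresponding entry of $\beta H$ to reach order $d^2/\eps^2$. Below the threshold, self-concordance makes these two values of $H$ comparable.

Since $24\le c\sqrt d/\eps$ for small $\eps_0$, the preceding results give the following.

\begin{corollary}\label{cor}
Among surrogates on $\X$ and mirror maps that satisfy \eqref{eq:rel}, \eqref{eq:msc} and $\|\nu-\pi\|_{\TV}\le\eps$, the infimum of $\beta/\alpha$ is of order $d^{5/2}/\eps^3$ in the worst case over log-concave densities $\pi$. Every box is a worst case up to constants, and the upper bound holds with $\varphi$ and $\psi$ quadratic.
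\end{corollary}

\begin{remark}
In the uniform experiment of \citet[Appendix D.2]{lau}, $f=0$ and the envelope vanishes on the box. Hence \eqref{eq:rel} cannot hold there with $\alpha>0$, despite the graphical check reported. Corollary~\ref{cor} covers every modification of the surrogate that restores this hypothesis. The lower bounds also pass, with other constants, to any target within $\eps$ of a box in total variation. One such target has the Lipschitz potential $(d/\eps)\operatorname{dist}(\cdot,[-1,1]^d)$.
\end{remark}

\subsection{The Largest Threshold}
For a box, a barrier takes over at $m\asymp\sqrt d/\eps$. Other bodies resist much longer, and Theorem~\ref{thm:upper}(b) is optimal up to logarithmic factors.

\begin{theorem}\label{thm:body}
For every $d\ge2$ there is a convex body in $\R^d$ whose uniform distribution $\pi$ satisfies, for all $\eps\le\eps_0$,
\[m\le\frac{cd}{\eps\log^2d}\quad\Longrightarrow\quad\kappa_\pi(\eps,m)\ge\frac{cd}{\eps^3}.\]
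\end{theorem}
The body is a unit ball with many random caps removed. A constant fraction of its points have about $d$ walls, with well-spread directions, within distance $O(\log d/d)$. A barrier must then be strongly curved in about $d$ directions at once.

\section{Convergence Analysis}
A large condition number need not make an algorithm slow, so we also bound the iterates directly. As in \citet{lau}, we take $\varphi$ supercoercive, so that $\nabla\varphi^*$ is defined everywhere. Let $\mu_k^z$ be the law of $x_k$ when $x_0=z\in\X$. For $z\notin\X$ we adopt the most favorable convention, $\mu_k^z=\pi$.

\begin{theorem}\label{thm:iter}
Let $\pi$ be uniform on a box in $\R^d$. Let Assumption~\ref{ass} hold with $M/\alpha\le c\sqrt d/\eps$ and $\varphi$ supercoercive, and let $0<\gamma\le1/(2\beta)$. Then for each of the algorithms \eqref{eq:bmumla} and \eqref{eq:bmmmla},
\[\int\|\mu_k^z-\pi\|_{\TV}\,\pi(\mathrm dz)\ge\frac15\qquad\text{for all }\ k\le\frac{cd^2}{\eps^2}.\]
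\end{theorem}
By Proposition~\ref{prop:msc}, the condition on $M/\alpha$ holds under \eqref{eq:msc}. The number $d^2/\eps^2$ is also the number of steps that MYULA takes to cover one unit of diffusion time when $\gamma\asymp\lambda\asymp\eps^2/d^2$.

\section{Discussion}
Under \eqref{eq:rel} and \eqref{eq:msc}, the freedom to choose two Legendre functions does not change the worst-case order of the condition number. Passing to ordinary self-concordance, or improving the constant $1/2$ in \eqref{eq:msc}, would not change it either. On a box, a gain under relative strong convexity requires a theory that tolerates $M/\alpha$ of order $\sqrt d/\eps$.

Several questions remain. We have not determined the worst case of $\kappa_\pi(\eps,m)$ for $m$ between $\sqrt d/\eps$ and $d/\eps$, and we do not prove an upper bound matching Theorem~\ref{thm:iter}. Our lower bounds do not treat the Laplace distribution, or surrogates that are accurate only in Wasserstein distance. They also use $\alpha>0$, so they leave room for analyses based on functional inequalities, such as that of \citet{jiang}.

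\begin{thebibliography}{99}
\bibitem[Ahn and Chewi(2021)]{ahn} K.~Ahn and S.~Chewi. Efficient constrained sampling via the mirror-Langevin algorithm. In \emph{NeurIPS}, 2021.
\bibitem[arXiv:2612.42296(2026)]{terminal} High-accuracy sampling by smoothing and terminal rejection. Preprint, arXiv:2612.42296.
\bibitem[Brosse et~al.(2017)]{brosse} N.~Brosse, A.~Durmus, \'E.~Moulines, and M.~Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. In \emph{COLT}, 2017.
\bibitem[Bubeck and Eldan(2015)]{be} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587, 2015.
\bibitem[Chen et~al.(2026)]{ccrz} F.~Chen, S.~Chewi, A.~Rakhlin, and M.~S.~Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
\bibitem[Durmus et~al.(2018)]{dmp} A.~Durmus, \'E.~Moulines, and M.~Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. \emph{SIAM J. Imaging Sci.}, 11(1):473--506, 2018.
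\bibitem[Hird and Livingstone(2023)]{hird} M.~Hird and S.~Livingstone. Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. arXiv:2312.04898, 2023.
\bibitem[Jiang(2021)]{jiang} Q.~Jiang. Mirror Langevin Monte Carlo: the case under isoperimetry. In \emph{NeurIPS}, 2021.
\bibitem[Klartag and Lehec(2025)]{kl} B.~Klartag and J.~Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.
\bibitem[Lan(2012)]{lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 133:365--397, 2012.
\bibitem[Lau and Liu(2022)]{lau} T.~T.-K.~Lau and H.~Liu. Bregman proximal Langevin Monte Carlo via Bregman--Moreau envelopes. arXiv:2207.04387, 2022.
\bibitem[Li et~al.(2022)]{li} R.~Li, M.~Tao, S.~S.~Vempala, and A.~Wibisono. The mirror Langevin algorithm converges with vanishing bias. In \emph{ALT}, 2022.
\bibitem[Lov\'asz and Vempala(2007)]{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30(3):307--358, 2007.
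\bibitem[Nazarov(2003)]{nazarov} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807. Springer, 2003.
\bibitem[Nesterov and Nemirovskii(1994)]{nn} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem[Rockafellar(1970)]{rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Srinivasan et~al.(2023)]{sww} V.~Srinivasan, A.~Wibisono, and A.~Wilson. Fast sampling from constrained spaces using the Metropolis-adjusted mirror Langevin algorithm. arXiv:2312.08823, 2023.
\bibitem[Vershynin(2018)]{ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Xin and Zhang(2026)]{xin} Y.~Xin and Z.~Zhang. Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.40193, 2026.
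\bibitem[Zhang et~al.(2020)]{zhang} K.~S.~Zhang, G.~Peyr\'e, J.~Fadili, and M.~Pereyra. Wasserstein control of mirror Langevin Monte Carlo. In \emph{COLT}, 2020.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs of Main Text}\label{app}
We set $\|h\|_x$, $H_{ii}(x)$ and $\tr H(x)$ equal to $+\infty$ for $x\notin\X$, and $D_\varphi(z,x)=+\infty$ unless $z,x\in\X$. When $\pi$ is uniform on a convex body $\K$, we add a constant to $V$ so that $\int\e^{-V}=|\K|$. Assumption~\ref{ass} then gives
\begin{equation}\label{eq:L1}
\int|\e^{-V}-\one_\K|\le2\eps|\K| .
\end{equation}

\subsection{Auxiliary Lemmas}
The first lemma is standard.

\begin{lemma}\label{lem:sc}
Let $\varphi$ be $M$-self-concordant, $x\in\X$ and $4M\|h\|_x^2\le1$. Then $x+th\in\X$ and $\|h\|_{x+th}\le2\|h\|_x$ for $|t|\le1$. In particular $D_\varphi(x+h,x)\le2\|h\|_x^2$. Moreover, $\varphi^*$ is an $M$-self-concordant mirror map.
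\end{lemma}
\begin{proof}
For $h\ne0$, the function $t\mapsto1/\|h\|_{x+th}$ is $\sqrt M$-Lipschitz while $x+th\in\X$. This gives the bound, so the derivative of $\varphi$ along the segment stays bounded. By \citet[Lemma 26.2]{rock}, the segment cannot reach the boundary of $\X$. The conjugate is Legendre with $\nabla\varphi^*=(\nabla\varphi)^{-1}$ \citep[Theorem 26.5]{rock}. At $y=\nabla\varphi(x)$ we have $\nabla^2\varphi^*(y)=H(x)^{-1}$, and $\nabla^3\varphi^*(y)[v,v,v]=-\nabla^3\varphi(x)[h,h,h]$ for $v=H(x)h$.
\end{proof}

\begin{lemma}\label{lem:jump}
Let $W\colon[-\delta,\delta]\to\R$ be such that $t^2/(2\delta^2)-W(t)$ is convex. Then $\int_{-\delta}^\delta|\e^{-W(t)}-\one_{t\le0}|\dd t\ge\delta/16$.
\end{lemma}
\begin{proof}
Let $0<t<\delta/2$. If the integrand were at most $1/8$ at each of $t$, $t-\delta/2$ and $t-\delta$, we would have
\[1/4\ge W(t)-2W(t-\delta/2)+W(t-\delta)\ge\log8-3\log(8/7)>1.\]
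So the three values sum to at least $1/8$. Integrate over $t$.
\end{proof}

\begin{lemma}\label{lem:chord}
Let $\pi$ be uniform on a convex body $\K$, let Assumption~\ref{ass} hold with $\alpha=1$, and let $4\eps\le\eta<1$. There is a set $G\subseteq\K$ with $\pi(G)\ge1-\eta$ and the following property. For any random vectors $(X,h)$, and an independent $S$ with density $1-|s|$ on $[-1,1]$,
\[\PP\big(\|h\|^2_{X+Sh}>16\eps/\eta^2\big)\le\eta+\PP(X\notin G)+\PP(X+h\notin G)+\PP(X-h\notin G).\]
\end{lemma}
\begin{proof}
Take $G=\{x\in\K:|\e^{-V(x)}-1|\le2\eps/\eta\}$. By \eqref{eq:L1}, $\pi(G)\ge1-\eta$. Also $G\subseteq\X$ and $|V|\le4\eps/\eta$ on $G$. If $x,x\pm h\in G$, convexity of $V-\varphi$ gives
\[\E\|h\|^2_{x+Sh}=\varphi(x+h)+\varphi(x-h)-2\varphi(x)\le V(x+h)+V(x-h)-2V(x)\le16\eps/\eta .\]
Apply Markov's inequality in $S$.
\end{proof}

\begin{lemma}\label{lem:pz}
Let $h$ have independent coordinates with $\E(h_i-\E h_i)^4\le3(\Var h_i)^2<\infty$, and let $A$ be positive semidefinite. Then $\ip{h}{Ah}\ge\frac12\sum_iA_{ii}\Var h_i$ with probability at least $1/36$.
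\end{lemma}
\begin{proof}
Every linear form $\ell$ in $h$ satisfies $\E(\ell-\E\ell)^4\le3(\Var\ell)^2$. Hence $\|\ell^2\|_{L^2}\le(|\E\ell|+3^{1/4}\sqrt{\Var\ell})^2\le3\E\ell^2$. The variable $Z=\ip{h}{Ah}$ is a sum of such squares, so $\|Z\|_{L^2}\le3\E Z$. Since $\E Z\ge\sum_iA_{ii}\Var h_i$, the Paley--Zygmund inequality gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:msc}}
Fix $x\in\X$, put $A=H(x)^{1/2}$, and let $\dot A[u]$ be the derivative of $H^{1/2}$ at $x$ in the direction $u$. Letting $x'\to x$ in \eqref{eq:msc} gives $\|\dot A[u]\|\le\sqrt{M_\varphi}\|A^2u\|$. The derivative of $H$ is $A\dot A+\dot AA$. Therefore the symmetric form $T(u,v,w)=\nabla^3\varphi(x)[A^{-1}u,A^{-1}v,A^{-1}w]$ satisfies
\begin{equation}\label{eq:T}
|T(u,v,w)|\le\sqrt{M_\varphi}\,\|Au\|\big(\|v\|\|A^{-1}w\|+\|A^{-1}v\|\|w\|\big).
\end{equation}
We use symmetry to place the smallest eigenvalues in the first slot. For $p\in\mathbb Z$, let $u_p$ be the projection of $u$ on the eigenspaces of $A$ with eigenvalues in $[2^p,2^{p+1})$, and let $r_p=\sum_{l\ge p}u_l$. Telescoping gives
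\[T(u,u,u)=\sum_p\big[T(u_p,r_p,r_p)+T(u_p,r_p,r_{p+1})+T(u_p,r_{p+1},r_{p+1})\big].\]
By \eqref{eq:T}, each of the three terms is at most $4\sqrt{M_\varphi}\|u\|\|u_p\|\,2^p\|A^{-1}r_p\|$ in absolute value. Furthermore,
\[\sum_p4^p\|A^{-1}r_p\|^2\le\sum_l\|u_l\|^2\sum_{p\le l}4^{p-l}=\tfrac43\|u\|^2 .\]
The Cauchy--Schwarz inequality yields $|T(u,u,u)|\le12\sqrt{4M_\varphi/3}\,\|u\|^3=2\sqrt{48M_\varphi}\,\|u\|^3$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
By affine invariance, assume that $\pi=\e^{-U}$ and $X$ are as in Fact~\ref{fact}. Note that probability densities with $\rho\le\e^t\omega$ satisfy $\|\rho-\omega\|_{\TV}\le t$.

\paragraph{Part (a).} By Fact~\ref{fact}(b), there is $\sigma\asymp\sqrt d$, $\sigma\ge1$, such that $W=(\|X\|^2-d)/\sigma$ has $\E W^2\le1$. The function $F(t)=\PP(W\le t)$ is log-concave by Pr\'ekopa's theorem. Since $F(-2)\le1/4$ and $F(2)\ge3/4$, we get $F(-2-t)\le3^{-t/4}$ for $t\ge0$. Hence, for $0<\theta\le1/8$,
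\[\E|\e^{-\theta W}-1|\le\theta\,\E\big[|W|\e^{\max\{-W,0\}/8}\big]\le C\theta .\]
Take $\theta=c\eps$, $a=2\theta/\sigma$ and $U_a=U+a\|\cdot\|^2/2$. Then $\pi_a\propto\e^{-U_a}$ is within $\eps/2$ of $\pi$. Also $U_a\le\min U_a+Cd$ on the ball of radius $1/9$ about the origin.

Let $V\le U_a$ be the Moreau envelope of $U_a$ with parameter $\lambda$. It is $1/\lambda$-smooth and $a/(1+a\lambda)$-strongly convex. We bound its mass by a layer-cake argument, as \citet{brosse} do for convex bodies. If $\PP(R\ge r)=\e^{-r^2/2}$ for $r\ge0$, then
\[\e^{-V(x)}=\sup_y\e^{-U_a(y)}\,\PP\big(\sqrt\lambda R\ge\|x-y\|\big)\le\E\sup_{\|y-x\|\le\sqrt\lambda R}\e^{-U_a(y)} .\]
Put $s=9\sqrt\lambda R$. The point $x/(1+s)$ is a convex combination of $y$ and $(x-y)/s$, with weight $s/(1+s)$ on the latter. For $\|x-y\|\le s/9$ this gives $U_a(x/(1+s))\le U_a(y)+Cds$. Therefore
\[\int\e^{-V}\le\E\big[(1+s)^d\e^{Cds}\big]\int\e^{-U_a}\le\e^{\eps/2}\int\e^{-U_a}\]
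when $\lambda=c\eps^2/d^2$. So $\pi_a\le\e^{\eps/2}\nu$, and $\|\nu-\pi\|_{\TV}\le\eps$. Finally $\beta/\alpha=1+1/(a\lambda)\le Cd^{5/2}/\eps^3$.

\paragraph{Part (b).} For $0<\mu\le1/2$ define
\[\Lambda(y)=\log\int\e^{\ip yx-U(x)/\mu}\dd x,\qquad V=\varphi=\mu\Lambda^* .\]
Log-concave densities decay exponentially, so $\operatorname{dom}\Lambda$ is open and contains $0$. On this set $\Lambda$ is smooth, and its second and third derivatives are the central moments of a log-concave density. It is lower semicontinuous by Fatou's lemma, and hence tends to infinity at the boundary. By Fact~\ref{fact}(c), it is a $1$-self-concordant mirror map. By Lemma~\ref{lem:sc}, $\varphi$ is $(1/\mu)$-self-concordant, and \eqref{eq:rel} holds with $\alpha=\beta=1$.

Since $\int\e^{-U}=1$, we have $\Lambda\le((1/\mu-1)U)^*$, and so $V\ge(1-\mu)U$. In the other direction, let $B'$ be the ball with center $(1-\mu)x$ and radius $\mu/9$. By convexity and Fact~\ref{fact}(a), $U\le(1-\mu)U(x)+C\mu d$ on $B'$. Restrict the integral defining $\Lambda$ to $B'$ and apply Jensen's inequality to $\e^{\ip y\cdot}$. This gives
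\[V((1-\mu)x)\le(1-\mu)U(x)+C\mu d-\mu\log|B'|\le(1-\mu)U(x)+C\mu d\log(d/\mu).\]
Let $Z=\int\e^{-(1-\mu)U}$ and $\omega=\e^{-(1-\mu)U}/Z$. Integrating the last bound gives $\int\e^{-V}\ge Z\e^{-C\mu d\log(d/\mu)}$. Thus $\nu\le\e^{C\mu d\log(d/\mu)}\omega$.

If $x_*$ minimizes $U$, then $U((1-\mu)x+\mu x_*)\le(1-\mu)U(x)+\mu\min U$. Hence $Z\le(1-\mu)^{-d}\e^{\mu\min U}$, which gives $\pi\le(1-\mu)^{-d}\omega$. We conclude that $\|\nu-\pi\|_{\TV}\le C\mu d\log(d/\mu)$. This is at most $\eps$ for $\mu=c\eps/(d\log(d/\eps))$. \qed

\subsection{Proof of Theorem~\ref{thm:box}}
By affine invariance, the box is $Q=[-1,1]^d$. In this subsection and the next, $X$ is uniform on $Q$ and $J$ is an independent uniform index in $\{1,\dots,d\}$. The two demands on the mirror map are expressed by the following lemmas.

\begin{lemma}\label{lem:flat}
Under Assumption~\ref{ass}, $\PP\big(\alpha H_{JJ}(X)\le C\eps/\sqrt d\big)\ge1/2$.
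\end{lemma}
\begin{proof}
Assume $\alpha=1$. We construct long random chords, each point of which is nearly uniform on $Q$. Let $\tau=d^{-1/4}/2$ and $h_i=\frac\tau2\sigma_i(1-X_i^2)$, where the $\sigma_i$ are independent uniform signs.

For $|z|\le1/2$, the map $x\mapsto y=x+\frac z2(1-x^2)$ is an increasing bijection of $[-1,1]$. Its derivative is $1-zx=(1-2zy+z^2)^{1/2}$. It sends the uniform law to the law with relative density
\[\rho_z(y)=(1-2zy+z^2)^{-1/2}=\sum_{n\ge0}P_n(y)z^n\in[2/3,2].\]
Here the Legendre polynomials $P_n$ are orthogonal, with mean square $1/(2n+1)$. For $|s|\le1$ and $z=s\tau$, the coordinates of $X+sh$ are independent with relative density $(\rho_z+\rho_{-z})/2$. Its mean square is $\sum_nz^{4n}/(4n+1)\le1+1/(75d)$. So the law of $X+sh$ has $\chi^2$-divergence at most $\e^{1/75}-1<1/64$ from $\pi$. For every Borel set $A$, it follows that
\begin{equation}\label{eq:near}
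\pi(A)-1/16\le\PP(X+sh\in A)\le2\sqrt{\pi(A)} .
\end{equation}
With $Y=X+Sh$, Lemma~\ref{lem:chord} now gives $\PP(\|h\|_Y^2>16\eps/\eta^2)\le6\sqrt\eta$.

Condition on $S=s$ and $Y=y$. The $h_i$ remain independent. Each takes one positive and one negative value, with probabilities $\rho_{\pm z}(y_i)/(\rho_z(y_i)+\rho_{-z}(y_i))\in[1/4,3/4]$. Such a variable has kurtosis at most $7/3$. For the map above,
\[1-y^2=(1-x^2)\big(1-\tfrac z2(1+x)\big)\big(1+\tfrac z2(1-x)\big)\le\tfrac32(1-x^2).\]
So both values of $|h_i|$ are at least $\tau(1-y_i^2)/3$, and the conditional variance of $h_i$ is at least $\tau^2(1-y_i^2)^2/12$. Put $\Theta(y)=\sum_i(1-y_i^2)^2H_{ii}(y)$. Lemma~\ref{lem:pz}, applied conditionally, gives
\[\PP\big(\tau^2\Theta(Y)/24>16\eps/\eta^2\big)\le216\sqrt\eta .\]
Fix $\eta$ so that the right-hand side is $1/16$. By \eqref{eq:near}, $\PP(\Theta(X)>C\eps\sqrt d)\le1/8$. By Markov's inequality in $J$, we have $(1-X_J^2)^2H_{JJ}(X)\le8C\eps/\sqrt d$ with probability at least $3/4$. Finally, $|X_J|\le3/4$ with probability $3/4$.
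\end{proof}

\begin{lemma}\label{lem:wall}
Under Assumption~\ref{ass}, if $\PP(H_{JJ}(X)\le a)\ge1/8$, then $a\ge c\min\{1/M,\ d^2/(\beta\eps^2)\}$.
\end{lemma}
\begin{proof}
We may assume $36Ma\le1$. Let $F_i$ be the set of $x_{-i}\in[-1,1]^{d-1}$ such that $H_{ii}\le4a$ on the whole segment obtained by letting $x_i$ range over $[-2,2]$. Let $p_i$ be the uniform probability of $F_i$. Lemma~\ref{lem:sc} with $h=3e_i$ shows that $x_{-i}\in F_i$ whenever $x\in Q$ and $H_{ii}(x)\le a$. Hence $\sum_ip_i\ge d/8$.

Put $\delta=\min\{(4\beta a)^{-1/2},1/(8d)\}$. The sets
\[\big\{x:|x_i-1|<\delta,\ x_{-i}\in F_i\cap[-1,1-\delta]^{d-1}\big\},\qquad i=1,\dots,d,\]
are disjoint. The restriction to $[-1,1-\delta]^{d-1}$ lowers each $p_i$ by at most $1/16$. Since $\beta\varphi-V$ is convex, Lemma~\ref{lem:jump} applies to $V$ on each segment of the $i$th set parallel to $e_i$. By \eqref{eq:L1},
\[2\eps\ge\sum_i\frac12\cdot\frac\delta{16}\Big(p_i-\frac1{16}\Big)\ge\frac{d\delta}{512}.\]
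For small $\eps_0$ this excludes $\delta=1/(8d)$. Thus $(4\beta a)^{-1/2}\le1024\eps/d$.
\end{proof}

The two lemmas give $C\eps/\sqrt d\ge\min\{\alpha/M,\ \alpha d^2/(\beta\eps^2)\}$. If $M/\alpha\le c\sqrt d/\eps$ with $c$ small, the minimum must be the second term, so $\beta/\alpha\ge cd^{5/2}/\eps^3$. Theorem~\ref{thm:upper}(a) gives the matching upper bound.

For the second regime take $V=\varphi=-\mu\sum_i\log(1-x_i^2)$ with $0<\mu\le1$. This multiple of the logarithmic barrier has $\alpha=\beta=1$ and $M=1/\mu$. The variable $L=-\log(1-X_1^2)\ge0$ is square integrable, $\Var\e^{-\mu L}\le\mu^2\E L^2$, and $\E\e^{-\mu L}\ge2/3$. Hence $\chi^2(\nu\,\|\,\pi)\le(1+C\mu^2)^d-1$. The choice $\mu=c\eps/\sqrt d$ gives $\|\nu-\pi\|_{\TV}\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:iter}}
The laws of both algorithms are equivariant under affine changes of coordinates, so the box is again $Q$. We show that the iterates stay close to their starting point in Bregman divergence, whereas two independent uniform points are far apart. Write $D=D_\varphi$, and let $Z$ be an independent copy of $X$.

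\begin{lemma}\label{lem:sep}
If $\PP(D(Z,X)\le R)\ge3/4$, then $\PP(H_{JJ}(X)\le CR/d)\ge1/8$.
\end{lemma}
\begin{proof}
Let $E_x=\{z\in Q:D(z,x)\le R\}$ and $G=\{x\in Q:\pi(E_x)\ge2/3\}$. Markov's inequality gives $\pi(G)\ge1/4$. Let $\ell_x$ be the tangent affine function of $\varphi$ at $x$, and fix $x_*\in G$. Subtracting $\ell_{x_*}$ from $\varphi$ changes neither $D$ nor $H$, so assume $\ell_{x_*}=0$.

For $x\in G$, we have $|\ell_x|=|D(\cdot,x_*)-D(\cdot,x)|\le R$ on $E_x\cap E_{x_*}$, a set of probability at least $1/3$. The variable $\ell_x(Z)$ is log-concave, with mean $\ell_x(0)$ and standard deviation $\|\nabla\ell_x\|/\sqrt3$. The one-dimensional density bound in Fact~\ref{fact}(a) shows that this standard deviation is at most $6R$. Chebyshev's inequality then gives $|\ell_x(0)|\le13R$.

Let $\Phi=\sup_{x\in G}\ell_x$. It is convex and $11R$-Lipschitz, and $\Phi\le\varphi$ with equality on $G$. In particular $\Phi\le R$ on $E_{x_*}$. The Poincar\'e inequality on the cube gives $\Var\Phi(X)\le CR^2$, and hence $\E\Phi(X)\le CR$. For $t>1$, the identity $\ell_x(tz)=t\ell_x(z)-(t-1)\ell_x(0)$ gives $\Phi(tz)\le t\Phi(z)+13R(t-1)$. Therefore $\ip z{\nabla\Phi(z)}\le\Phi(z)+13R$ almost everywhere.

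At $x\in G$, the inequalities $\ell_x\le\Phi\le\varphi$ give $\nabla\Phi(x)=\nabla\varphi(x)$. So on each line parallel to $e_i$, the derivative of the monotone function $\partial_i\Phi$ equals $H_{ii}$ at almost every point of $G$. Integrate by parts on these lines, and discard the remaining, nonnegative part of the second derivative of $\Phi$. We obtain
\[\frac12\,\E\Big[\one_G(X)\sum_i(1-X_i^2)H_{ii}(X)\Big]\le\E\ip X{\nabla\Phi(X)}\le CR .\]
From the event $X\in G$, remove the outcomes with $|X_J|>15/16$ and those with $(1-X_J^2)H_{JJ}(X)>32CR/d$. Each removal costs probability at most $1/16$.
\end{proof}

By Theorem~\ref{thm:box}, if the constant in $M/\alpha\le c\sqrt d/\eps$ is small enough, then
\begin{equation}\label{eq:betaM}
16Md^2/\eps^2\le\beta .
\end{equation}

\paragraph{One step.} The computation is the usual one for stochastic mirror descent \citep[see, e.g.,][]{lan}. Consider a step $x\mapsto x'$ of \eqref{eq:bmumla} with $\|\xi\|\le d/\eps$. Put $y=\nabla\varphi(x)$ and $\zeta=\sqrt{2\gamma}H(x)^{1/2}\xi$, and let $z\in\X$. The three-point identity and \eqref{eq:rel} give, respectively,
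\begin{align*}
D(z,x')-D(z,x)+D(x',x)&=\ip{\zeta-\gamma\nabla V(x)}{x'-z},\\
\ip{\nabla V(x)}{z-x'}&\le V(z)-V(x')+\beta D(x',x).
\end{align*}
By Fenchel's inequality, $\ip\zeta{x'-x}-\frac12D(x',x)\le\frac12D_{\varphi^*}(y+2\zeta,y)$. The squared local norm of $2\zeta$ for $\varphi^*$ at $y$ is $8\gamma\|\xi\|^2$. By \eqref{eq:betaM} and $\gamma\beta\le1/2$, we have $32M\gamma\|\xi\|^2\le1$, so Lemma~\ref{lem:sc} applies to $\varphi^*$. Combining these bounds,
\begin{equation}\label{eq:step}
D(z,x')\le D(z,x)+\gamma\big(V(z)-\inf V\big)+\ip\zeta{x-z}+8\gamma\|\xi\|^2 .
\end{equation}

\paragraph{The starting point.} For $w\in\X$, integrating the inequality $V((x+w)/2)\le(V(x)+V(w))/2$ in exponential form gives $\E_\nu\e^{(V-V(w))/2}\le2^d$. Thus $\inf V$ is finite and $\nu(V-\inf V>12d)\le(2\e^{-6})^d\le1/200$. Call $z$ \emph{typical} if $V(z)-\inf V\le12d$. Then $Z$ is typical with probability at least $1-1/200-\eps$.

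\paragraph{Many steps.} The case $k=0$ is immediate, so let $1\le k\le d^2/\eps^2$. In \eqref{eq:bmumla}, replace each $\xi_j$ by $\xi_j\one\{\|\xi_j\|\le d/\eps\}$. As $\E\|\xi_j\|^4\le3d^2$, this changes $x_k$ with probability at most $3k\eps^4/d^2\le3\eps^2$. The truncated noise is centered, and from a fixed $z$ the first $k$ truncated iterates stay in a compact subset of $\X$. Taking expectations in \eqref{eq:step} and summing gives $\E D(z,x_k)\le20k\gamma d$ for typical $z$.

The same bound holds for \eqref{eq:bmmmla} without truncation. Its gradient step obeys \eqref{eq:step} with $\xi=0$. The function $y\mapsto D(z,\nabla\varphi^*(y))=\varphi(z)+\varphi^*(y)-\ip zy$ is nonnegative and coercive, and by It\^o's formula its drift along the diffusion equals $d$. So the diffusion does not explode, and it adds at most $\gamma d$ in expectation.

Start either algorithm at $Z$ and put $R=2000k\gamma d$. Then
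\[\PP(D(Z,x_k)>R)\le1/100+1/200+\eps+3\eps^2\le1/20 .\]
Suppose that the integral in the theorem is less than $1/5$. The law of $(Z,x_k)$ is then within $1/5$ of that of $(Z,X)$, so $\PP(D(Z,X)\le R)\ge3/4$. Lemmas~\ref{lem:sep} and~\ref{lem:wall}, together with \eqref{eq:betaM}, give $k\gamma\ge cd^2/(\beta\eps^2)$. Since $\gamma\beta\le1/2$, we get $k\ge2cd^2/\eps^2$. \qed

\subsection{Proof of Theorem~\ref{thm:body}}
We use a small parameter $\theta>0$ and assume $d\ge d_0(\theta)$. Until $\theta$ is fixed in Step 4, the constants $c,C$ do not depend on it. For the finitely many remaining dimensions, the cube proves the theorem by Theorem~\ref{thm:box}, after adjusting $c$. Normalize volume so that the unit ball $B$ has $|B|=1$.

\paragraph{Step 1: coordinates and needles.} Given a unit vector $u$, almost every $x$ can be written uniquely as
\[x=s\,\frac{u+w}{\sqrt2}+t\,v,\qquad v=\frac{u-w}{\sqrt2},\qquad s>t,\quad w\perp u,\quad\|w\|=1 .\]
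Then $\|x\|^2=s^2+t^2$ and $\sqrt2\ip ux=s+t$. The volume element is $b_d(s-t)^{d-2}\dd s\dd t\dd w$, where $\mathrm dw$ is the uniform probability measure and $b_d$ depends only on $d$.

Let $q$ be the probability that a uniform unit vector has first coordinate at least $(1-1/d)/\sqrt2=\cos\vartheta_0$. It tends to $0$ as $d\to\infty$. It is also the volume of the corresponding sector of $B$, so
\[q=\frac{b_d}d\int_0^{\vartheta_0}(\sqrt2\sin\vartheta)^{d-2}\dd\vartheta\asymp\frac{b_d}{d^2}.\]
Here we used $\cos\vartheta\asymp1$ on the range of integration and $2\sin^2\vartheta_0=1+O(1/d)$. Let $N=\lfloor\theta/q\rfloor$, let $u_1,\dots,u_N$ be independent uniform unit vectors, and set
\[\K=\{x\in B:\sqrt2\ip{u_j}x\le1\text{ for all }j\}.\]

A \emph{needle} is a triple $(j,w,s)$ with $w$ a unit vector orthogonal to $u_j$ and $s\in[1-3/d,1-2/d]$. We view it as a line with parameter $t$ in the coordinates attached to $u_j$. Let $\mathsf P$ be the uniform probability measure on needles. The \emph{tip} of a needle is the segment $|s+t-1|\le1/d$, which crosses the $j$th wall. Its \emph{base} is the segment $-T-1/d\le t\le-T$, where $T>0$ is chosen next.

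Let $A_j$ be the union of the bases with index $j$. Then $|A_j|\asymp q(1+T)^{d-2}$. We choose $T$ so that $N|A_j|=d$. For large $d$ this gives $T\le3\log d/d$. All bases and tips then lie in the shell $1-3/d\le\|x\|\le1$. On each needle, every point of the tip is within $L=4\log d/d$ of every point of the base.

\paragraph{Step 2: choice of the walls.} For $x\in A_j$, let $v_j(x)$ be the direction $v$ of its needle. Define
\[n(x)=\#\{j:x\in A_j\},\qquad\Sigma(x)=\sum_{j:\,x\in A_j}v_j(x)v_j(x)^\top .\]
The weight $(s-t)^{d-2}$ varies by a bounded factor on $A_j$, and $\partial\|x\|/\partial s\ge1/2$ there. So the norm of a uniform point of $A_j$ has density at most $Cd$. The norm of a uniform point of $B$ has density at least $cd$ on the shell. By rotation invariance, $\PP(x\in A_j)\le C|A_j|$ for almost every $x$. Thus $n(x)$ is binomial with mean at most $Cd$, and $\E n(x)^2\le Cd^2$.

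Fix $x$ and condition on the set of $j$ with $x\in A_j$. Each $v_j(x)$ has a component of size $|t|/\|x\|\le2L$ along $x$. By invariance under the orthogonal maps fixing $x$, the normalized projections $z_j$ of the $v_j(x)$ on $x^\perp$ are independent and uniform on the unit sphere of $x^\perp$. For $n$ such vectors, $\E\|\sum_jz_jz_j^\top\|\le C(1+n/d)$ \citep[Theorems 3.4.6 and 4.6.1]{ver}. Since $\|\Sigma\|\le8nL^2+2\|\sum_jz_jz_j^\top\|$, we obtain $\E\|\Sigma(x)\|\le C$.

Call a needle with index $j$ \emph{blocked} if its tip contains a point with $\sqrt2\ip{u_l}x\ge1-1/d$ for some $l\ne j$. It suffices to test the two endpoints of the tip, so this has probability at most $2Nq\le2\theta$. Similarly $\E|B\setminus\K|\le\theta$. By Markov's inequality we can fix $u_1,\dots,u_N$ such that
\begin{equation}\label{eq:real}
|B\setminus\K|\le5\theta,\qquad\mathsf P(\text{blocked})\le10\theta,\qquad\int_Bn^2\le Cd^2,\qquad\int_B\|\Sigma\|\le C .
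\end{equation}
The body $\K$ is now fixed. Let $\pi$ be uniform on $\K$, and let Assumption~\ref{ass} hold with $\alpha=1$ and $\eps\le\theta/4$.

\paragraph{Step 3: the trace of the Hessian.} Let $X\sim\pi$, and let $h$ be an independent centered Gaussian vector with covariance $(\theta/d)^2I_d$. Since $\K\supseteq B/\sqrt2$, its surface area is at most $\sqrt2\,d|\K|$. With $\mathbf n$ denoting the outer normal, for $|r|\le1$ we have
\[\PP(X+rh\notin\K)\le\frac1{|\K|}\int_{\partial\K}\E\max\{\ip{rh}{\mathbf n},0\}\le\theta .\]
The left-hand side is also the total variation distance between the laws of $(X+rh,h)$ and $(X,h)$. Lemma~\ref{lem:chord} with $\eta=\theta$ therefore gives $\PP(\|h\|_X^2>16\eps/\theta^2)\le7\theta$. By Lemma~\ref{lem:pz} and \eqref{eq:real}, the set
\[F=\{x\in\K:\tr H(x)\le32\eps d^2/\theta^4\}\]
satisfies $|B\setminus F|\le(36\cdot7+5)\theta$.

\paragraph{Step 4: many needles have small curvature.} Draw $j$ uniformly and then $x$ uniformly from $A_j$. By \eqref{eq:real} and the Cauchy--Schwarz inequality,
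\[\PP(x\notin F)=\frac1d\int_{B\setminus F}n\le C\sqrt\theta,\qquad\E\big[\one_F(x)\|v_j(x)\|_x^2\big]=\frac1d\int_F\tr(H\Sigma)\le\frac{C\eps d}{\theta^4}.\]
If $C\sqrt\theta\le1/4$, then $\|v_j(x)\|_x^2\le a:=4C\eps d/\theta^4$ with probability at least $1/2$. The law of the needle with index $j$ through $x$ has bounded density with respect to $\mathsf P$. So the needles whose base contains such a point have $\mathsf P$-measure at least a universal constant $c_0$.

Now fix $\theta$ with $C\sqrt\theta\le1/4$ and $10\theta\le c_0/2$. Call a needle \emph{good} if its base contains such a point and it is not blocked. Good needles have $\mathsf P$-measure at least $c_0/2$, and $a\asymp\eps d$.

\paragraph{Step 5: the error at the walls.} Suppose that $M\le cd/(\eps\log^2d)$, with $c$ so small that $4ML^2a\le1$. By Lemma~\ref{lem:sc}, the second derivative of $\varphi$ along a good needle is at most $4a$ on its tip. Put $\delta=\min\{1/d,(4\beta a)^{-1/2}\}$. On a good tip $\one_\K=\one\{s+t\le1\}$, so Lemma~\ref{lem:jump} shows that the integral of $|\e^{-V}-\one_\K|$ along it is at least $\delta/16$.

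Good tips with different indices are disjoint, because they are not blocked. On every tip $(s-t)^{d-2}\ge(1-7/d)^{d-2}\ge c$. Since $Nb_d\asymp d^2$, inequality \eqref{eq:L1} yields
\[2\eps\ge c\,N\,\frac{b_d}d\cdot\frac{c_0}2\cdot\frac\delta{16}\ge cd\delta .\]
For small $\eps_0$ this excludes $\delta=1/d$. Hence $\beta a\ge cd^2/\eps^2$, that is, $\beta\ge cd/\eps^3$. \qed

\end{document}
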